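# On the Cost of Combining Feasibility and Descent at Every Evaluation in Convex Optimization

Claude

*Autonomous unpublished manuscript*

Abbreviated title: The Cost of Feasibility and Descent

**Abstract.** Feasible SQP methods keep their iterates feasible and their objective values decreasing, but they also evaluate the constraints at auxiliary points that need have neither property. We ask what is lost if such points are forbidden. The setting is a linear objective in $n$ variables, convex black-box constraints with Lipschitz gradients, a bounded feasible set and a given strictly feasible point. The normalized Lipschitz constant is known and fixed (at least 50 in the lower bounds). If only descent is required of the evaluation points, accuracy $\epsilon$ is reached in $O(n\log(1/\epsilon))$ evaluations. If only feasibility is required, a further factor $\log\log(1/\epsilon)$ suffices. If both are required and $n\ge3$, every method, even a randomized one, needs $\Omega(\epsilon^{-(n-2)/(4n+2)})$ evaluations in the worst case. An algorithm meeting both requirements in $O(\epsilon^{-1/4}+n\log(1/\epsilon))$ evaluations is described. It is optimal up to a constant when $\log(1/\epsilon)\le n\le\epsilon^{-1/4}/\log(1/\epsilon)$. Finally, for fixed $n\ge5$, a deterministic method with a polylogarithmic number of evaluations must make $\Omega(n\log(1/\epsilon))$ auxiliary ones in the worst case.

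**Key words:** constrained optimization, feasibility, descent, auxiliary evaluations, oracle complexity.

**AMS subject classifications:** 90C25, 90C60, 65K05.

## 1. Introduction

This note concerns the problem

$$(P)\qquad \min\ f(x)\quad\text{s.t. } x\in X=\{x\in\mathbb R^n \mid g_j(x)\le0,\ j=1,\dots,m\},$$

where $f$ is linear and the $g_j$ are smooth convex functions known only through evaluation.

The Sequential Quadratic Programming (SQP) method of Panier and Tits [12], which does not require convexity, converges two-step superlinearly while enforcing on its iterates

$$x_k\in X, \tag{1.1}$$

$$f(x_{k+1})\le f(x_k). \tag{1.2}$$

To do so it evaluates the constraints at other points as well, once per iteration to compute a correction and again at rejected trial steps. Panier and Tits attribute to evaluations of the first kind the excess of constraint evaluations seen in their tests, part of what they call the "cost of feasibility". A later method [2] dispenses with these evaluations asymptotically, but gives up (1.2).

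It is natural to ask how much auxiliary evaluations contribute. *How fast can a method be if (1.1) and (1.2) are imposed on all points of evaluation, and how many exceptions does a fast method need?* The first question describes the situation in which each evaluation is an experiment on a running system.

Methods without auxiliary evaluations exist when Lipschitz constants are known. Examples are the moving balls method [1], the scheme of Bunin, François and Bonvin [4], and the level constrained method of Boob, Deng and Lan [3]. The last needs $O(1/\epsilon)$ evaluations on convex problems, in any dimension. Condition (1.1) alone is the subject of safe optimization (see, e.g., [14]). With neither condition, the center of gravity method [9], [11] needs $O(n\log(1/\epsilon))$ evaluations. We know of no earlier lower bound for convex problems that separates the two conditions taken together from each one taken alone.

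We show that either condition alone costs almost nothing, whereas together they exclude a uniform linear rate of convergence, already for $n=3$. The hard problems are infinitely differentiable and satisfy the assumptions that [12] places on $(P)$ for superlinear convergence. We also give an algorithm whose dependence on the accuracy is $\epsilon^{-1/4}$, and show that this order is exact over a wide range of dimensions. Lastly, for $n\ge5$, a fast deterministic method needs as many auxiliary evaluations, up to a constant, as suffice to solve the problem with no restriction at all.

The model and the algorithm are presented in Section 2. The bounds are stated in Section 3 and compared in Section 4. Section 5 lists what remains open. All proofs are in an appendix.

## 2. The model and an algorithm

Let $B$ be the closed Euclidean unit ball and $e_n$ the last coordinate vector. Fix $L\ge1$ and $\epsilon\in(0,1/10]$. We make three assumptions.

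**A1.** $f(x)=\langle e_n,x\rangle$.

**A2.** Each $g_j$ is convex and has an $L$-Lipschitz gradient on $\mathbb R^n$.

**A3.** $X\subset B$ and, for all $j$, $g_j(0)\le-1$ and $\|\nabla g_j(0)\|\le L$.

Given a strictly feasible point and a bound on $X$, A3 is a normalization. An *$\epsilon$-solution* is a point $x\in X$ with $f(x)\le\min_Xf+\epsilon$.

A *method* knows $n,m,L,\epsilon$ and chooses points $x_1,\dots,x_N$ adaptively, the last being its answer. An *evaluation* at $x_k$ returns the values and gradients of all the $g_j$. A run has *at most $V$ auxiliary evaluations* if at most $V$ of $x_1,\dots,x_{N-1}$ can be deleted so that the retained points satisfy (1.1) and (1.2). The deleted points may be chosen with hindsight. Only evaluations are counted, constants in $O(\cdot)$ depend only on $L$, and logarithms are natural.

Write $\ell_j(w;x)=g_j(w)+\langle\nabla g_j(w),x-w\rangle$. Then

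$$\ell_j(w;x)\le g_j(x)\le \ell_j(w;x)+\tfrac L2\|x-w\|^2. \tag{2.1}$$

If $G$ denotes either $g_j$ or $\ell_j(w;\cdot)$, then $G(0)\le-1$, so that

$$G((1-t)x)\le(1-t)G(x)-t,\qquad 0\le t\le1. \tag{2.2}$$

Also, each $g_j$ is $2L$-Lipschitz on $B$, whence $\frac1{2L}B\subset X$.

The algorithm keeps an outer approximation $Q$ of $X$, and a point $a$ that is known to be feasible and to have relative error at most $\Delta$. It postpones evaluating at $a$, since (1.2) would then confine it to a thin part of $X$. It works instead on the hyperplane $f=(1-\kappa)f(a)$, with $\kappa$ of order $\Delta^{1/2}$.

On this hyperplane a slack of $\kappa$ is available, so steps of length about $\kappa^{1/2}$ are safe. Extrapolation to the level of $a$ has an error of order $\kappa^2$, which is small enough to certify a better point $a$. Thus about $\Delta^{-1/4}$ successful steps reduce $\Delta$ by a fixed factor. The use of centroids comes from [9], [11], and that of target levels from [8]. Radial scaling to secure feasibility is used in [13], and short safe steps toward a target in [4].

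**Algorithm 2.1**

*Parameters.* $\gamma=1/(128L^2)$, $q=1-\gamma/(16L)$.

*Convention.* Each evaluation, at a point $w$, replaces $Q$ by $\{x\in Q\mid \ell_j(w;x)\le0\ \forall j\}$.

*Step 0. Initialization.* Set $a=-e_n/(2L)$, $\Delta=2L$, $Q=B$.

*Step 1. Start of a phase.* If $\Delta\le\epsilon$, evaluate at $a$ and stop. Otherwise set

$$\delta=\gamma\Delta,\qquad \kappa=\sqrt{\delta/(64L)},\qquad M=\lceil\sqrt{2L/\kappa}\,\rceil,$$

$$v=(1-\kappa)a,\qquad v^-=(1-2\kappa-\delta)a,\qquad v^+=(1+\kappa+\delta/4)a .$$

Evaluate at $v$. Set $b_j=\frac12\ell_j(v;v^-)+L\kappa^2$, $w=v$ and $i=0$.

*Step 2. Choice of a target.* If $\min_Qf\ge(1+\frac34\Delta)f(a)$, go to Step 5. Otherwise let $c$ be the centroid of

$$E=\{x\in Q\mid f(x)\le(1+\tfrac12\Delta)f(a)\},$$

and let $c'$ be the point of the segment $[a,c]$ with $f(c')=(1+\delta)f(a)$.

*Step 3. Trial.* Set $\theta=1/(2M-i)$ and evaluate at $w^+=(1-\theta)w+\frac\theta2(c'+v^-)$. The trial *succeeds* if

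$$g_j(w^+)\le(1-\theta)g_j(w)+\theta b_j,\qquad j=1,\dots,m, \tag{2.3}$$

in which case set $w=w^+$ and $i=i+1$. In either case, go back to Step 2 if $i<M$.

*Step 4. Extrapolation.* Replace $a$ by $a'=\frac12(w+v^+)/(1+\delta/32)$.

*Step 5. Update.* Replace $\Delta$ by $q\Delta$ and go back to Step 1. □

## 3. Complexity results

### 3.1. Upper bounds

Assumptions A1–A3 are in force. The first result covers failed trials as well as successful ones.

**Proposition 3.1.** The sequence of all evaluation points of Algorithm 2.1 satisfies (1.1) and (1.2). A failed trial removes $c'$ from $Q$. The point computed in Step 4 satisfies

$$a'\in X,\qquad f(a')\le\Big(1+\frac{\delta}{16L}\Big)f(a). \tag{3.1}$$

□

**Theorem 3.2.** Under A1–A3, Algorithm 2.1 stops at an $\epsilon$-solution after $O(\epsilon^{-1/4}+n\log(1/\epsilon))$ evaluations. □

The power of $\epsilon$ disappears if either requirement is dropped.

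**Proposition 3.3.** Under A1–A3, there are deterministic methods that find an $\epsilon$-solution

*i)* in $O(n\log(1/\epsilon))$ evaluations, all satisfying (1.2);

*ii)* in $O(n\log(1/\epsilon)\log\log(1/\epsilon))$ evaluations, all satisfying (1.1). □

### 3.2. Lower bounds

We now take $m=2$ and $L\ge50$. The proofs use only that two functions which agree near a point give the same answer there. The bounds therefore persist if an evaluation returns all existing derivatives.

Write $x=(z,y)\in\mathbb R^{n-1}\times\mathbb R$ and $s=y+\frac12$, so that minimizing $f$ means minimizing the *height* $s$. Fix a $C^\infty$ function $\chi$ with $0\le\chi''\le2$, $\chi(t)=0$ for $t\le0$, and $\chi(t)=t-\frac12$ for $t\ge1$. Then $0\le\chi'\le1$ and $\chi(t)\ge\max\{0,t-\frac12\}$.

Given an integer $p\ge2$, choose

$$0<\beta\le\tfrac18,\qquad 0<\rho\le\tfrac\beta{40},\qquad b\in[\tfrac12-2\beta,\tfrac12-\beta],$$

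and a unit vector $u\in\mathbb R^{n-1}$. With $h=\rho^p$, $\tau=h^p$ and $t=\langle u,z\rangle$, let

$$g_1(x)=2(4\|z\|^2+s^2-1), \tag{3.2}$$

$$g_2(x)=4\Big[-s+\frac\tau2\|z\|^2+\tau\chi\Big(3-t-\frac sh\Big)+h\chi\Big(\frac{t-b}\rho\Big)\Big]. \tag{3.3}$$

Let $\mathcal H_p$ be the family of all these problems.

**Proposition 3.4.** Every problem in $\mathcal H_p$ satisfies A1–A3. Its constraints are $C^\infty$, with derivatives of orders $2,\dots,p$ bounded by a constant depending only on $p$. The active gradients are linearly independent at every feasible point. The solution is unique and satisfies the second order sufficiency conditions with strict complementary slackness. □

The first $\chi$-term in (3.3), the *tilt*, makes the floor of $X$ slope down in the direction $u$. It cannot be seen from feasible points above height $4h$. The second, the *wall*, lies in a small cap that a method ignorant of $u$ is unlikely to have visited. Once the method is low enough to learn $u$, (1.2) keeps it there. To find the wall without violating (1.1), it must then advance by steps of order $\rho$.

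**Theorem 3.5.** Let $n\ge3$ and $p\ge2$. Suppose that a possibly randomized method makes at most $N$ evaluations. Suppose also that on each problem in $\mathcal H_p$, with probability at least $\frac12$, its evaluation points satisfy (1.1) and (1.2) and end at an $\epsilon$-solution. Then

$$N\ \ge\ \frac1{1100}\,\epsilon^{-(n-2)/(p^2n+2)} .$$

□

For $p=2$ the exponent of $1/\epsilon$ equals $\frac14-\frac5{8n+4}$. Since $\epsilon^{5/(8n+4)}\ge e^{-5/8}$ when $n\ge\log(1/\epsilon)$, Theorems 3.2 and 3.5 give the following.

**Corollary 3.6.** Let $L\ge50$ be fixed and $\log(1/\epsilon)\le n\le\epsilon^{-1/4}/\log(1/\epsilon)$. Under A1–A3, with (1.1) and (1.2) imposed on all evaluations, the optimal worst-case number of evaluations is $\Theta(\epsilon^{-1/4})$, with or without randomization. □

We finally allow auxiliary evaluations.

**Theorem 3.7.** Let $n\ge5$, $L\ge50$ and $d=\lfloor(n-2)/3\rfloor$. Suppose that, on every problem satisfying A1–A3 with $m=2$, a deterministic method finds an $\epsilon$-solution in at most $N$ evaluations, of which at most $V$ are auxiliary. Then

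$$2^{18V/d}\,N^{4+10/d}\ \ge\ \frac{10^{-19}}{d^3\,\epsilon}.$$

□

If $n$ and $N$ are at most $\epsilon^{-1/20}$, this gives $2^{18V/d}\ge10^{-19}\epsilon^{-3/20}$. Since $d\ge n/7$, we obtain the last result.

**Corollary 3.8.** There are absolute constants $c_0,\epsilon_0>0$ such that, under the hypotheses of Theorem 3.7, if $\epsilon\le\epsilon_0$ and $n,N\le\epsilon^{-1/20}$, then $V\ge c_0\,n\log(1/\epsilon)$. □

## 4. The cost of feasibility

Table 1 collects the worst-case bounds under A1–A3, for $n\ge3$ and fixed $L\ge50$.

| Required at every evaluation | Number of evaluations |
|---|---|
| Descent | $O(n\log(1/\epsilon))$ |
| Feasibility | $O(n\log(1/\epsilon)\log\log(1/\epsilon))$ |
| Both | $\Omega(\epsilon^{-1/4+5/(8n+4)})$ and $O(\epsilon^{-1/4}+n\log(1/\epsilon))$ |

Table 1

The cost thus comes from combining the two requirements. By Theorem 3.5, bounds on any finite number of derivatives do not remove it.

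Corollary 3.8 bears on methods that, like the one in [12], spend a fixed share of their evaluations on auxiliary points. Fix $n\ge5$. A deterministic method that converges linearly, uniformly over our class, has $N=O(\log(1/\epsilon))$. On some problem, a fixed share of that budget must then be auxiliary.

None of this conflicts with the local theory of [12]. That theory concerns the tail of the iteration on one problem. Our hard problems depend on the evaluation budget, and their curvature in the directions orthogonal to $u$ tends to zero as the budget grows.

## 5. Concluding remarks

For linear objectives and smooth convex constraints, imposing both feasibility and descent on every evaluation changes the worst-case dependence on the accuracy from a logarithm to a power. Several points are not settled here. For fixed $n\ge3$, the exponent is only located between $(n-2)/(4n+2)$ and $1/4$. For $p>2$, we have no upper bound matching the limiting exponent $1/p^2$. Theorem 3.7 is proved for deterministic methods only.

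The lower bounds carry over to any larger class of problems, but the upper bounds use linearity of $f$. Algorithm 2.1 computes centroids of convex bodies and is meant to establish an evaluation count. It has not been tested numerically.

## Appendix. Proofs

**Proof of Proposition 3.1.**

By (2.1), $X\subset Q\subset B$ at all times. Assume that $a\in X$ and $f(a)\le-1/(2L)$ at the start of a phase. This holds initially, and (3.1) will preserve it. Since $\Delta\le2L$,

$$\delta=64L\kappa^2\le\kappa\le1/(64L).$$

By (2.2), $g_j(v)\le-\kappa$ and $g_j(v^-)\le-2\kappa-\delta$. As $\|v^--v\|\le2\kappa$, (2.1) gives

$$\tfrac12g_j(v^-)\le b_j\le\tfrac12g_j(v^-)+L\kappa^2\le-\kappa. \tag{A.1}$$

By (2.3) and induction on $i$,

$$g_j(w)\le\Big(1-\frac i{2M}\Big)g_j(v)+\frac i{2M}\,b_j\le-\kappa. \tag{A.2}$$

For any linearization $\ell$ of $g_j$, (2.1) and (A.1) yield

$$\ell(w^+)\le(1-\theta)g_j(w)+\theta b_j+\tfrac\theta2\,\ell(c'). \tag{A.3}$$

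Take first $\ell=\ell_j(w;\cdot)$. The point $w$ has been evaluated and $c'\in Q$, so $\ell(c')\le0$ and hence $\ell(w^+)\le-\kappa$. Since $\|w^+-w\|\le2\theta\le2/M$, we get $g_j(w^+)\le-\kappa+2L/M^2\le0$. Thus every trial point is feasible.

Take next $\ell=\ell_j(w^+;\cdot)$, for an index $j$ at which (2.3) fails. Then (A.3) forces $\ell(c')>0$, so $c'$ is removed from $Q$.

In Step 4 we have $i=M$. Note that $\frac12v+\frac14v^-+v^+=\frac74a$ and $\|v^+-v\|\le\frac94\kappa$. By (A.2), the definition of $b_j$ and (2.1),

$$g_j(w)+g_j(v^+)\le\tfrac74\,\ell_j(v;a)+\big(\tfrac12+\tfrac{81}{32}\big)L\kappa^2\le4L\kappa^2=\frac\delta{16}.$$

Hence $g_j(\frac12(w+v^+))\le\delta/32$, and $a'\in X$ by (2.2).

Since $f(\frac12(c'+v^-))=(1-\kappa)f(a)=f(v)$, all evaluation points of the phase have the objective value $(1-\kappa)f(a)$. Consequently

$$f(a')=\frac{1+\delta/8}{1+\delta/32}\,f(a)\le\Big(1+\frac\delta{16}\Big)f(a),$$

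which gives (3.1). From one phase to the next, $\kappa$ decreases and the negative number $f(a)$ does not increase. The final evaluation is at $a\in X$. This proves (1.1) and (1.2). □

**Proof of Theorem 3.2.**

We claim that $\min_Qf\ge(1+\Delta)f(a)$ at each entry to Step 1. This holds initially. An exit through Step 2 preserves it because $q\ge\frac34$. An exit through Step 4 preserves it by (3.1): with $\delta'=\delta/(16L)$ we have $q\Delta=\Delta-\delta'$ and $(1+\Delta-\delta')(1+\delta')\ge1+\Delta$. As $|f(a)|\le1$, the algorithm can stop only at an $\epsilon$-solution.

There are $O(\log(1/\epsilon))$ phases. Each has at most $M=O(\Delta^{-1/4})$ successful trials. Summing a geometric series gives $O(\epsilon^{-1/4})$ successful trials in all.

To count the failed trials, let

$$K=\{x\in Q\mid f(x)\le f(a)+\Delta\},\qquad W=\operatorname{vol}K/\operatorname{vol}B .$$

The set $K$ only shrinks during the run. Since $\Delta\ge\epsilon/2$ throughout, $K$ contains $(1-\frac\epsilon4)a+\frac\epsilon{8L}B$. Thus

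$$(\epsilon/(8L))^n\le W\le1. \tag{A.4}$$

Whenever $E$ is formed in Step 2, there is $\bar x\in Q$ with $f(\bar x)<f(a)-\frac34\Delta|f(a)|$. For $\lambda=1/(16L)$ and $x\in K$,

$$f((1-\lambda)\bar x+\lambda x)\le f(a)-\tfrac34\Delta|f(a)|+2\lambda\Delta\le f(a)-\tfrac12\Delta|f(a)| .$$

Therefore $\lambda^n\operatorname{vol}K\le\operatorname{vol}E\le\operatorname{vol}K$. In particular the centroid is well defined.

A cut that removes $c'$ keeps $a$, and so removes $c$. By Grünbaum's theorem [6], a half-space that misses the centroid of a convex body contains at most the fraction $1-1/e$ of its volume. Suppose a phase has $R\ge1$ failed trials, and consider $E$ just before the last of them. We find

$$\lambda^nW_{\rm end}\le(1-1/e)^{R-1}W_{\rm start},$$

and so

$$R\le1+3n\log(16L)+3\log(W_{\rm start}/W_{\rm end}).$$

The same estimate, with (A.4) in place of $W_{\rm end}$, shows that each phase is finite. Summing over the phases and using (A.4) gives $O(n\log(1/\epsilon))$ failed trials. □

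**Proof of Proposition 3.3.**

Omit the evaluation at $v$, and replace Steps 3 and 4 by a test of $c'$ with two possible outcomes. Either $c'$ is removed from $Q$ and we return to Step 2, or $a$ is replaced by a point $a'$ satisfying (3.1) and we go to Step 5. The preceding proof shows that an $\epsilon$-solution is reached after $O(n\log(1/\epsilon))$ tests.

*i)* Evaluate at $w=c'/(1+\delta)$. Since $f(w)=f(a)$, (1.2) holds. If $c'$ remains in $Q$, then (2.2) applied to $\ell_j(w;\cdot)$ gives $g_j(w)\le-\delta/2$. The point $a'=(1+\delta/(4L))w$ lies in $B$, where $g_j$ is $2L$-Lipschitz, so it satisfies (3.1).

*ii)* Let $t_0=1$, and let $t_{i+1}\in(0,t_i)$ solve $t_{i+1}=\frac L2(t_i-t_{i+1})^2$. Evaluate successively at $w_i=(1-t_i)c'$ until $c'$ is removed or $t_i\le\delta/4$. The point $w_0=0$ is feasible. If $c'$ survives the evaluation at $w_i$, then (2.1) and (2.2) give

$$g_j(w_{i+1})\le-t_{i+1}+\tfrac L2(t_i-t_{i+1})^2=0 .$$

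Thus (1.1) holds. Once $t_i\le\delta/4$, the point $a'=w_i$ satisfies (3.1). Finally, $t_i-t_{i+1}\ge1/L$ as long as $t_{i+1}\ge1/L$, and always $t_{i+1}\le\frac L2t_i^2$. A test therefore takes $O(\log\log(1/\epsilon))$ evaluations. □

**Proof of Proposition 3.4.**

Both constraints are convex and $C^\infty$. On $X$ we have $0\le s\le1$ and $\|z\|\le\frac12$, so $X\subset B$. Moreover $g_1(0)=-\frac32$, $g_2(0)=-2$, $\nabla g_1(0)=2e_n$ and $\nabla g_2(0)=-4e_n$.

For $2\le k\le p$, the $k$th derivatives of the tilt and the wall have norms at most $\sup|\chi^{(k)}|$ times

$$\tau(1+h^{-2})^{k/2}\le(1+h^2)^{k/2}\qquad\text{and}\qquad h\rho^{-k}\le1,$$

respectively. In particular both constraints have Hessians of norm at most 17. These facts remain true if the wall, or both $\chi$-terms, are deleted.

An active constraint satisfies $\langle\nabla g_j(x),x\rangle\ge-g_j(0)>0$. So active gradients are nonzero, and two dependent ones would be positive multiples of each other. This is impossible, since $\partial g_1/\partial y\ge0>\partial g_2/\partial y$ on $X$.

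Let $\psi(z)=\tau(\frac52-t+\frac12\|z\|^2)+h\chi((t-b)/\rho)$. Then

$$g_2(x)\ge4\,[\psi(z)-(1+\tau/h)s] . \tag{A.5}$$

Near any point of the region $\{\|z\|\le\frac12-\frac\beta2,\ 0\le s\le h\}$, equality holds in (A.5) and $g_1<0$.

The Hessian of $\psi$ is positive definite, and its minimizer $z^*$ is a multiple of $u$. The derivative of $\psi(tu)$ is negative at $t=b$ and positive at $t=b+\rho$, so $\|z^*\|\le b+\rho$. Also $0<\psi(z^*)\le\psi(bu)\le3\tau\le h$. Hence the point $z=z^*$, $s=\psi(z^*)/(1+\tau/h)$ lies in the above region and is the unique solution.

Only $g_2$ is active there, and its multiplier is positive because $\nabla f\ne0$. The Hessian of $g_2$ there is positive semidefinite with kernel $\mathbb Re_n$, and $e_n$ is not tangent to the constraint. This is second order sufficiency. □

Both lower bounds use the fact that few points in a ball miss most small caps, an idea familiar from volume computation [5]. If $u$ is uniform on the unit sphere of $\mathbb R^k$, $k\ge2$, and $v$ is a unit vector, then

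$$\Pr\{\langle u,v\rangle\ge1-4\beta\}\le\tfrac12(8\beta)^{(k-1)/2},\qquad0<\beta\le\tfrac18. \tag{A.6}$$

Indeed, let $I(\sigma)=\int_0^\sigma r^{k-2}(1-r^2)^{-1/2}dr$. The probability equals $I(\sigma)/(2I(1))$ with $\sigma^2=1-(1-4\beta)^2\le8\beta$, and rescaling $r$ shows that $I(\sigma)\le\sigma^{k-1}I(1)$.

In both proofs we may assume that exactly $N$ evaluations are made, by repeating the last point.

**Proof of Theorem 3.5.**

Set $\beta=\frac18(4N)^{-2/(n-2)}$ and $\rho=\beta/(40N)$. Draw $u$ and $b$ independently and uniformly from their ranges. Suppose that $\epsilon\le\tau\beta/16$. We show that every deterministic method then succeeds with probability at most $39/80$. Averaging over the random choices of the given method will contradict the hypothesis.

By the preceding proof, the point $z=bu$, $s_0=\psi(bu)/(1+\tau/h)$ is feasible. Consider a feasible point with $t\le b$. By (A.5), $\|z\|^2\ge t^2$ and $b\le\frac12$, it satisfies $s-s_0\ge\tau(b-t)/4$. Hence

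$$\text{every $\epsilon$-solution has } t\ge b-\beta/4. \tag{A.7}$$

Let $x_k$ be the evaluation points on the true problem. Let $x_k'$ be those obtained when the wall is deleted, and $x_k''$ those obtained when both $\chi$-terms are deleted. The $x_k'$ do not depend on $b$, and the $x_k''$ depend on neither $u$ nor $b$. By (A.6), outside an event of probability at most $\frac18$,

$$\langle u,z_k''\rangle<\tfrac12-2\beta\quad\text{for all }k\le N\text{ with }\|z_k''\|\le\tfrac12 . \tag{A.8}$$

Assume that (A.8) holds and that the true run succeeds. There are two cases.

*i)* $t_k<b$ for all $k$. The wall then vanishes near every $x_k$, so $x_N=x_N'$. By (A.7), $b\in[t_N',t_N'+\beta/4]$.

*ii)* There is a first $k$ with $t_k\ge b$. Then $x_k=x_k'$. We claim that $s_k\le4h$. Otherwise, by (1.1) and (1.2), $s_i>4h$ and $\|z_i\|\le\frac12$ for all $i\le k$. Both $\chi$-terms then vanish near $x_1,\dots,x_{k-1}$, so $x_k=x_k''$, and (A.8) gives $t_k<b$, a contradiction. Feasibility of $x_k$ now yields $\chi((t_k-b)/\rho)\le4$. Thus $b\in[t_k'-\frac92\rho,t_k']$.

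Given $u$, the number $b$ must therefore lie in a set that does not depend on $b$ and has length at most $\beta/4+\frac92N\rho$. The probability of success is at most $\frac18+\frac14+\frac9{80}=\frac{39}{80}$, as claimed.

It follows that $\epsilon>\tau\beta/16$. With $\alpha=(n-2)/(p^2n+2)$, this reads

$$\epsilon>\frac{(4N)^{-1/\alpha}}{128\cdot80^{p^2}} .$$

Since $\alpha\le1/p^2\le\frac14$, we have $(128\cdot80^{p^2})^\alpha\le270$, and the bound follows. □

The remaining proof needs a form of the resisting oracle of Nemirovsky and Yudin [10], which we prove for completeness.

**Lemma A.1.** Let $d,S\ge1$ be integers and $\eta=8^{-S}/\sqrt d$. Let points $\xi^1,\dots,\xi^{dS}\in\mathbb R^d$ be presented one at a time. One can define a function $U_i$ before $\xi^i$ is presented, and a convex 1-Lipschitz function $\phi_i$ just after, so that:

*a)* $U_i\ge\eta$ everywhere, and $\phi_i(\xi^i)=U_i(\xi^i)$;

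*b)* $\phi_{i'}\le U_i$ everywhere, for all $i'\ge i$;

*c)* some $\xi^*$ with $\|\xi^*\|\le\frac14$ satisfies $\phi_i(\xi^*)\le0$ for all $i$. In particular $\phi_i(\xi)\le\|\xi\|+\frac14$.

*Proof.* Let $\lambda_r=3\cdot4^{-r-1}/\sqrt d$ and $c^0=0$. Round $r=1,\dots,S$ consists of $d$ presentations, each of which fixes one coordinate $c_l^r=c_l^{r-1}\pm\lambda_r$. Thus $\|c^{r'}-c^r\|_\infty\le\lambda_r/3$ for $r'\ge r\ge0$.

Before presentation $i$, in round $r$, let $J$ be the set of coordinates already fixed in that round. Put

$$D_i(\xi)=\max\Big\{\max_{l\in J}|\xi_l-c_l^r|,\ \max_{l\notin J}|\xi_l-c_l^{r-1}|+\lambda_r\Big\},\qquad U_i=2^{1-r}\Big(D_i-\frac{\lambda_r}3\Big).$$

Given $\xi^i$, choose $l\notin J$ maximizing $|\xi_l^i-c_l^{r-1}|$. Choose the sign so that $|\xi_l^i-c_l^r|=|\xi_l^i-c_l^{r-1}|+\lambda_r$. Add $l$ to $J$ and set

$$\phi_i(\xi)=2^{1-r}\Big(\max_{l\in J}|\xi_l-c_l^r|-\frac{\lambda_r}3\Big).$$

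Since $D_i\ge\lambda_r$, *a)* holds. Whatever the later choices, $\|\xi-c^r\|_\infty\le D_i(\xi)$, which gives *b)* within round $r$. For $i'$ in a later round, $\phi_{i'}\le2^{-r}(D_i+\lambda_r/3)\le U_i$, again because $D_i\ge\lambda_r$. For *c)*, take $\xi^*=c^S$. □

**Proof of Theorem 3.7.**

We use two copies of Lemma A.1. The first, $(U_i,\phi_i)$, conceals the tilt until the method has committed itself to a small height. The second, $(U_i',\phi_i')$, supplies a new wall each time the method steps too far. If a copy receives fewer than $dS$ points, complete its sequence arbitrarily. Let $\xi^*$ and $\zeta^*$ be the points given by part *c)*. Set

$$S=\lfloor V/d\rfloor+1,\quad \eta=\frac{8^{-S}}{\sqrt d},\quad \beta=\frac{N^{-2/d}}8,\quad \rho=\frac{\beta\eta}{80N},\quad \mu=20\rho,\quad h=\rho^2,\quad\tau=\rho^4 .$$

Then $dS\ge V+1$ and $(N+1)\mu\le\beta\eta/2\le\eta/16$.

*i) Smoothing.* As in [7], we smooth by a local operation. For a convex 2-Lipschitz function $F$, let

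$$\tilde F(z)=\min_{z'}\Big\{F(z')+\frac{\|z-z'\|^2}{2\rho}\Big\}$$

be its Moreau envelope. It is convex and 2-Lipschitz, its gradient is $(1/\rho)$-Lipschitz, and $F-2\rho\le\tilde F\le F$. The minimizer lies within $2\rho$ of $z$. If $G$ is also convex and 2-Lipschitz, then

$$G(z)\le F(z)-\mu/2\ \Longrightarrow\ F\text{ and }\max\{F,G\}\text{ have the same envelope near }z. \tag{A.9}$$

Indeed $\mu/2>8\rho$, so $G<F$ at the minimizers associated with all points near $z$.

*ii) The problems.* Write $z=(\xi,\zeta,\omega)\in\mathbb R^d\times\mathbb R^d\times\mathbb R^{n-1-2d}$. The last block has dimension at least $d+1$. Let $t=\langle u,\omega\rangle$, where the unit vector $u$ is chosen below. Let $g_1$ be as in (3.2), and let

$$g_2(x)=4\Big[-s+\tau\chi\Big(3+\tilde A(z)-\frac sh\Big)+h\chi\Big(\frac{\tilde C(z)}\rho\Big)\Big].$$

Each of $A$ and $C$ is the maximum of

$$Z(z)=(\|\zeta\|-\tfrac14)_++(\|\omega\|-\tfrac14)_+$$

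and finitely many *pieces*. The pieces of $A$ have the form $\phi_i(\xi)-k\mu$ or $\eta(\frac14-t)$. Those of $C$ have the form $\beta\phi_i'(\zeta)+t-\frac14-k\mu$. All these functions are convex and 2-Lipschitz.

Thus $g_2$ is convex, and its gradient has Lipschitz constant at most

$$4\big[\tau\big(2(4+h^{-2})+\rho^{-1}\big)+9h\rho^{-2}\big]\le48 .$$

Call $x$ *exposed* if $g_1(x)>0$ or $s\le4h$. At an unexposed point $\|z\|\le\frac12$, so $A(z)\le\frac34$. The term containing $\tilde A$ then vanishes near that point, whatever the pieces are. The origin is unexposed and $C(0)=0$, so $g_2(0)=-2$ and $\nabla g_2(0)=-4e_n$. As before, $X\subset B$. Hence A1–A3 hold.

*iii) The adversary.* Start with $A=C=Z$. On receiving $x_k$, possibly add a piece as described next, and then answer according to the current $A$ and $C$.

In the *first stage*, if $x_k$ is the $i$th exposed point, present $\xi_k$ to the first copy and add $\phi_i(\xi)-k\mu$ to $A$. This stage ends after the answer to the $(V+1)$st exposed point, or at the end of the run. By (A.6) and the choice of $\beta$, there is then a unit vector $u$ such that

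$$t_k\le(1-4\beta)\|\omega_k\|\quad\text{for all points of the first stage.} \tag{A.10}$$

Fix this $u$ and add the piece $\eta(\frac14-t)$ to $A$, which is now final.

In the *second stage*, suppose that $C$ has $i-1\le V$ pieces when $x_k$ is received. Put

$$\Gamma_k=\beta U_i'(\zeta_k)+t_k-\tfrac14-k\mu .$$

If $\Gamma_k\ge\mu/2$, call $x_k$ *struck*, present $\zeta_k$ to the second copy, and add $\beta\phi_i'(\zeta)+t-\frac14-k\mu$ to $C$. Once $C$ has $V+1$ pieces, add no more.

*iv) Consistency.* We check that pieces added after the answer at $x_k$ do not change $g_2$ near $x_k$. For pieces of $A$, only exposed points of the first stage matter. By (A.9), it is enough that each later piece lie, at $z_k$, at least $\mu/2$ below the function used in that answer.

Let $x_k$ be the $i$th exposed point of the first stage. At the time of the answer, $A(z_k)\ge U_i(\xi_k)-k\mu\ge\frac{15}{16}\eta$. By Lemma A.1 *b)*, later pieces from the first copy are at most $U_i(\xi_k)-(k+1)\mu$ at $z_k$. For the remaining piece, since $\eta\le\frac18$,

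$$\eta(\tfrac14-t_k)\le\eta Z(z_k)+\tfrac12\eta,\qquad A(z_k)\ge\eta Z(z_k)+(1-\eta)\tfrac{15}{16}\eta\ge\eta Z(z_k)+\tfrac34\eta .$$

Now consider pieces of $C$. If $x_k$ belongs to the first stage, (A.10) and Lemma A.1 *c)* give

$$t_k-\tfrac14\le(\|\omega_k\|-\tfrac14)_+-\beta,\qquad\beta\phi_i'(\zeta_k)\le(\|\zeta_k\|-\tfrac14)_++\tfrac\beta2 .$$

So every piece of $C$ is at most $Z(z_k)-\beta/2$ at $z_k$. If $x_k$ belongs to the second stage, any later piece is at most $\Gamma_k-\mu$ at $z_k$. The answer used $C(z_k)\ge\Gamma_k-\mu/2$, whether or not $x_k$ was struck.

The required margin holds in every case. Hence $x_1,\dots,x_N$ is the run of the method on the final problem. By hypothesis $x_N$ is an $\epsilon$-solution, and at most $V$ points need be deleted.

*v) The final error.* At $z^*=(\xi^*,\zeta^*,u/4)$ we have $A=C=0$, and so $\tilde A=\tilde C=0$. Since $\|z^*\|^2\le\frac3{16}$, the point $z=z^*$, $s_0=5\tau/(2(1+h))\le h$ is feasible. Feasibility of $x_N$ gives $(1+h)s_N\ge\tau(\frac52+\tilde A(z_N))$. Therefore

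$$\epsilon\ge s_N-s_0\ge\tfrac12\tau\tilde A(z_N). \tag{A.11}$$

We claim that $\epsilon\ge\tau\beta\eta^2/8$. If $s_N>4h$, then $\epsilon\ge3h$ and the claim holds. Otherwise $x_N$ is exposed. If it belongs to the first stage, then $\tilde A(z_N)\ge\eta-N\mu-2\rho\ge\frac{15}{16}\eta$, and (A.11) gives the claim.

Suppose that $x_N$ belongs to the second stage. Of the $V+1$ exposed points of the first stage, at least one is retained. It is feasible, so its height is at most $4h$. By (1.2), the same is true of all later retained points.

At a struck point, $\chi(\tilde C/\rho)\ge10-2-\frac12>4$, so the point is infeasible if its height is at most $4h$. Hence no struck point is retained, and at most $V$ points are struck. It follows that $\Gamma_N$ is defined and, since $x_N$ is retained, that $\Gamma_N<\mu/2$. By Lemma A.1 *a)*,

$$\tfrac14-t_N\ge\beta\eta-(N+1)\mu\ge\tfrac12\beta\eta .$$

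The function $\tilde A$ majorizes the envelope of the piece $\eta(\frac14-t)$, which is that piece minus $\rho\eta^2/2$. Thus $\tilde A(z_N)\ge\beta\eta^2/4$, and (A.11) again gives the claim.

Finally, using $S\le V/d+1$,

$$\epsilon\ \ge\ \frac{\beta^5\eta^6}{8\cdot80^4N^4}\ \ge\ \frac{2^{-18V/d}\,N^{-4-10/d}}{8^{12}\cdot80^4\,d^3},$$

and $8^{12}\cdot80^4<10^{19}$. □
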